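\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\GEB}{\mathrm{GEB}}

\title{The scope of Hoffman's theorem for systems of piecewise affine constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix a piecewise affine function $\varphi$ with nonempty sublevel set $X = \{ \varphi \le 0 \}$, and consider consistent
systems formed by linear inequalities and constraints $\varphi(Bx + c) \le 0$. We prove that all such systems have a
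global error bound if and only if $\varphi$ has one and $X$ is \textit{absorbing}, that is, every ray issuing from $X$
in a recession direction of $X$ eventually stays in $X$. For every $\varphi$ with rational coefficients we determine, up
to polynomial-time Turing reductions, how hard it is to decide whether a rational system with a known solution has a
global error bound. If $\varphi$ itself has such a bound, this problem is trivial, NP-complete or $\Pi_2^p$-complete,
according to explicit geometric conditions. It is $\Pi_2^p$-complete for the natural residual of the linear
complementarity problem. When $X$ is not absorbing, the bound cannot be cheaply restored by changing the residual. For
some systems, every residual that is equivalent to the distance to the solution set and is built from constraint
violations by monotone operations has superpolynomial size. For rational data, polynomial-size min-max circuits with a
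global error bound exist for all systems if and only if $\NP \subseteq \Ppoly$.
\end{abstract}

\section{Introduction}

Hoffman's theorem \cite{Hoffman} bounds the distance from any point to the solution set of a consistent system of linear
inequalities by a constant multiple of the largest violation. It needs neither a constraint qualification nor a
boundedness assumption, which explains its wide use in convergence analysis, sensitivity analysis and exact penalisation
\cite{Pang}. For general nonlinear functions, error bounds have been characterised by means of slopes, subdifferentials
and directional derivatives \cite{Aze,CuongKruger,Han}, but such conditions have to be checked anew for each system.

Piecewise affine constraints are the simplest nonconvex ones. They model complementarity, disjunctions, binary variables
and logical implications. Robinson \cite{Robinson} proved that they obey an error bound wherever the residual is small,
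and Gowda \cite{Gowda} characterised the global bound in terms of the recession function. Dolgopolik \cite{Dolgopolik}
estimated Robinson's threshold, extended Gowda's criterion to finite unions of polyhedra, and found several easily
verifiable sufficient conditions, observing that the exact criteria are of a more theoretical nature. The most studied
special case is the linear complementarity problem (LCP). Its natural residual gives a global error bound for some
classes of problems \cite{LuoTseng,MangasarianRen}, and its failure to do so in general prompted a search for other
residuals \cite{MangasarianShiau,LMRS}.

Our goal is to answer three questions that this work leaves open. For which kinds of piecewise affine constraints does
Hoffman's theorem remain true? For the other kinds, can there be an easily verifiable condition that is both necessary
and sufficient? And when the bound fails, can it be restored by another simple residual? A kind of constraint is
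specified by a piecewise affine function $\varphi$ with nonempty sublevel set $X = \{ \varphi \le 0 \}$, and we consider
all consistent systems of linear inequalities and constraints $\varphi(Bx + c) \le 0$.

The starting point is the equality $0^+(X \cap Q) = 0^+ X \cap 0^+ Q$ for recession cones, which is used for finite
unions of polyhedra in \cite[Sect.~4.3]{Dolgopolik}. It holds for closed convex sets with a common point, but can fail
for unions. The recession criterion of \cite{Dolgopolik} is nevertheless correct (see Theorem~\ref{thm:criterion}). We
show that the equality holds for all polyhedra $Q$ meeting $X$ exactly when $X$ is \textit{absorbing}
(Definition~\ref{def:absorbing}). Every consistent system has a global error bound if and only if $\varphi$ has one and
$X$ is absorbing (Theorem~\ref{thm:scope}). This covers, for instance, semicontinuous variables and the disjunctive
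constraints of scheduling and translational packing.

Our main result, Theorem~\ref{thm:main}, treats every $\varphi$ with rational coefficients. It classifies the problem of
deciding whether a rational system, given together with a solution, has a global error bound. There are five cases. In
four of them the problem is polynomially solvable, coNP-complete, NP-complete or $\Pi_2^p$-complete. In the remaining
one we show that it is Turing equivalent to satisfiability, but do not identify its many-one complexity; this case
cannot occur when $\varphi$ itself has a global error bound. The problem is $\Pi_2^p$-complete for the natural residual
of the LCP (Theorem~\ref{thm:LCP}). Hence, unless the polynomial hierarchy collapses, neither the presence nor the
absence of that error bound always has a short, efficiently checkable certificate.

The third question has an all-or-nothing answer (Theorem~\ref{thm:dichotomy}). If $X$ is absorbing, a residual of linear
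size always works. Otherwise, for some systems, any residual that is equivalent to the distance and is built from the
violations by monotone operations (sums, products, powers, minima, maxima, etc.) has superpolynomial size, even if it is
tailored to the individual system. If one instead allows minima and maxima of arbitrary affine functions, then for
rational data polynomial size always suffices if and only if $\NP \subseteq \Ppoly$. Behind this equivalence is a
two-sided estimate for the size of the smallest such residual of any finite union of polyhedra
(Theorem~\ref{thm:size}).

The closest earlier complexity result known to us is Tseng's theorem \cite{Tseng} that recognising $R_0$-matrices is
coNP-complete; the $R_0$ property characterises the global error bound for an LCP with a nonempty bounded solution set.
Classifying problems by the allowed constraints goes back to Schaefer \cite{Schaefer}. For the \textit{feasibility} of
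semialgebraic extensions of linear programs this was done in \cite{Bodirsky}, from which we borrow the way a nonconvex
constraint simulates a binary variable. The absorbing property is a case of the notion of local horizon direction,
introduced by Bertsekas and Tseng \cite{BertsekasTseng} to study the existence of solutions. Our unconditional lower
bound is obtained by reduction to a theorem of Pudl\'ak \cite{Pudlak}.

Section~\ref{sect:prelim} collects the known results that we need. In Section~\ref{sect:limit} we introduce limit sets
and the two geometric properties on which the classification depends. Subsections~\ref{subsect:scope},
\ref{subsect:verify} and \ref{subsect:residuals} answer the three questions in turn. Section~\ref{sect:LCP} applies the
results to the LCP and to the three standard representations of a piecewise affine function.

\section{Preliminaries}
\label{sect:prelim}

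We use the maximum norm; the choice of norm affects only constants. We write $[t]_+ = \max\{ t, 0 \}$ and
$S(g) = \{ x \mid g(x) \le 0 \}$. A function $g$ with $S(g) \ne \emptyset$ has an \textit{error bound} on a set $V$ if
there is $\tau > 0$ with $\tau \dist(x, S(g)) \le [g(x)]_+$ for all $x \in V$. The bound is \textit{global} if $V$ is
the whole space.

By the Gorokhovik--Zorko theorem \cite{GorokhovikZorko}, a function $f \colon \R^d \to \R$ is piecewise affine if and
only if it has a \textit{min-max representation}
\begin{equation} \label{eq:minmax}
  f(x) = \min_{i \in I} \max_{j \in J(i)} \big( a_{ij} + \langle v_{ij}, x \rangle \big)
\end{equation}
with finite index sets. Equivalently, $f$ is a maximum of minima of affine functions (\textit{max-min representation}),
or the sum of a maximum and a minimum of affine functions (\textit{DC representation}). The \textit{recession function}
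$f^{\infty}(z) = \lim_{t \to +\infty} f(tz)/t$ is obtained from any of these by deleting the constant terms. Both $f$
and $f^{\infty}$ are Lipschitz continuous, and $f - f^{\infty}$ is bounded.

The \textit{recession cone} $0^+ Y$ of a set $Y$ is the set of all $z$ such that $x + \R_+ z \subseteq Y$ for some $x$.
If $Y$ is a finite union of nonempty polyhedra, then $0^+ Y$ is the union of their recession cones, and so it is closed.
A nonempty polyhedron is the sum of a polytope and its recession cone \cite[Sect.~19]{Rockafellar}. Hence for such $Y$
\begin{equation} \label{eq:coarse}
  \sup_x \big| \dist(x, Y) - \dist(x, 0^+ Y) \big| < + \infty.
\end{equation}

\begin{theorem}[Hoffman \cite{Hoffman}]
If $f$ is a maximum of finitely many affine functions and $S(f) \ne \emptyset$, then $f$ has a global error bound.
\end{theorem}

\begin{theorem}[Robinson \cite{Robinson}; see also \cite{Dolgopolik}]
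If $f$ is piecewise affine and $S(f) \ne \emptyset$, then $f$ has an error bound on $\{ x \mid f(x) < \rho \}$ for some
$\rho > 0$.
\end{theorem}

The next criterion is due to Gowda for $V = \R^d$ and to Dolgopolik in general. We include a proof that does not involve
recession cones of intersections.

\begin{theorem}[Gowda \cite{Gowda}, Dolgopolik \cite{Dolgopolik}] \label{thm:criterion}
Let $f$ be piecewise affine with $S(f) \ne \emptyset$, and let $V$ be a nonempty finite union of polyhedra. Then $f$ has
an error bound on $V$ if and only if $S(f^{\infty}) \cap 0^+ V \subseteq 0^+ S(f)$. In particular, $f$ has a global
error bound if and only if $S(f^{\infty}) = 0^+ S(f)$.
\end{theorem}

\begin{proof}
\textbf{Necessity.} Let $f^{\infty}(z) \le 0$ and $x + \R_+ z \subseteq V$. The function $f$ is bounded above on this
ray, and hence so is $\dist(\cdot, S(f))$. By \eqref{eq:coarse}, $t \dist(z, 0^+ S(f))$ is bounded for $t \ge 0$, so
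$z \in 0^+ S(f)$.

\textbf{Sufficiency.} Let $V$ be the union of nonempty polyhedra $V_l$. Each of the cones
$\{ z \in 0^+ V_l \mid \langle v_{ij}, z \rangle \le 0 \ \forall j \in J(i) \}$ lies in $0^+ S(f)$. Hoffman's theorem,
applied to these cones, gives $\dist(z, 0^+ S(f)) \le L [f^{\infty}(z)]_+$ on $0^+ V$ for some $L$. By \eqref{eq:coarse}
for $V$ and for $S(f)$, there is $L' \ge 0$ such that $\dist(x, S(f)) \le L [f(x)]_+ + L'$ on $V$. Where $f(x) \ge \rho$,
the right-hand side is at most $(L + L'/\rho) f(x)$. Where $f(x) < \rho$, Robinson's theorem applies.

The last assertion follows because the inclusion $0^+ S(f) \subseteq S(f^{\infty})$ always holds.
\end{proof}

We use the standard complexity classes \cite{AroraBarak}, and hardness refers to polynomial-time many-one reductions.
Deciding a sentence $\forall u \, \exists v \, \psi(u, v)$, where $\psi$ is a Boolean formula in conjunctive normal form
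(CNF), is $\Pi_2^p$-complete \cite{Stockmeyer,Wrathall}. The inclusion $\NP \subseteq \Ppoly$ means that all problems in
NP have Boolean circuits of polynomial size, and it implies that the polynomial hierarchy collapses
\cite{AroraBarak}. We often use the following fact \cite{Schrijver}:
\begin{itemize}
\item[(LP)] consistency of a finite system of rational linear equations and strict or non-strict inequalities can be
tested in polynomial time, and a consistent system has a rational solution of polynomial bit size.
\end{itemize}

A \textit{monotone operation} is any function $\R \to \R$ or $\R^2 \to \R$ that is nondecreasing in each argument. A
\textit{monotone real circuit} is a circuit whose gates are monotone operations. Graphs are fed to circuits as
$0$-$1$ vectors of edge indicators.

\begin{theorem}[Pudl\'ak \cite{Pudlak}] \label{thm:Pudlak}
There is $c > 0$ such that for every sufficiently large $n$ one can find $\kappa \in \{ 2, \ldots, n \}$ with the
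following property. Any monotone real circuit that outputs $1$ on the $n$-vertex graphs containing a $\kappa$-clique,
and $0$ on all other $n$-vertex graphs, has at least $2^{c (n / \log n)^{1/3}}$ gates.
\end{theorem}

\section{Limit sets and recession cones of intersections}
\label{sect:limit}

A recession cone records the directions of the rays contained in a set, but not their position. To handle intersections
we keep track of both. The \textit{limit set} of $Y$ in the direction $z$ is
\[
  Y_z = \big\{ x \bigm| x + t z \in Y \text{ for all sufficiently large } t \big\}.
\]
Directly from the definition, $Y_0 = Y$, $Y_{\lambda z} = Y_z$ for $\lambda > 0$, and
\begin{equation} \label{eq:limitcalc}
  z \in 0^+ Y \iff Y_z \ne \emptyset, \qquad (Y \cap Y')_z = Y_z \cap Y'_z.
\end{equation}

\begin{lemma} \label{lem:limit}
Let $Y$ be the union of finitely many polyhedra $\{ x \mid \ell(x) \le 0 \ \forall \ell \in L_i \}$, where each $L_i$ is
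a finite set of affine functions. Then:
\begin{enumerate}
\item{$Y_z$ is the union, over those $i$ for which $\ell^{\infty}(z) \le 0$ for all $\ell \in L_i$, of the polyhedra
$\{ x \mid \ell(x) \le 0 \text{ for all } \ell \in L_i \text{ with } \ell^{\infty}(z) = 0 \}$;}

\item{if $x \notin Y_z$, then the ray $x + \R_+ z$ meets $Y$ in a bounded set;}

\item{for any $z, z'$ one has $(Y_z)_{z'} = Y_{z + \varepsilon z'}$ for all sufficiently small $\varepsilon > 0$.}
\end{enumerate}
\end{lemma}

\begin{proof}
For large $t$ the sign of $\ell(x + tz)$ is that of $\ell^{\infty}(z)$ if this number is nonzero, and that of $\ell(x)$
otherwise. This proves the first two statements. For small $\varepsilon > 0$ the sign of
$\ell^{\infty}(z + \varepsilon z')$ is that of $\ell^{\infty}(z)$ if this number is nonzero, and that of
$\ell^{\infty}(z')$ otherwise. So the first statement gives the same polyhedra for $(Y_z)_{z'}$ and for
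$Y_{z + \varepsilon z'}$.
\end{proof}

From now on $\varphi \colon \R^k \to \R$ is a piecewise affine function with a fixed representation \eqref{eq:minmax}.
We call $\varphi$ \textit{rational} if all $a_{ij}$ and $v_{ij}$ are rational. Put
\[
  X = S(\varphi), \qquad R = 0^+ X, \qquad K = S(\varphi^{\infty}).
\]
We always assume that $X \ne \emptyset$. Thus $R \subseteq K$, with equality if and only if $\varphi$ has a global error
bound. The \textit{sign pattern} of $z \in \R^k$ is the list of signs of the numbers $\langle v_{ij}, z \rangle$. By
Lemma~\ref{lem:limit} it determines $X_z$, and it also determines whether $z$ belongs to $R$ and to $K$.

\begin{definition} \label{def:absorbing}
The set $X$ is \textit{absorbing} if $X \subseteq X_z$ for all $z \in R$. The function $\varphi$ is \textit{steady} if
\begin{itemize}
\item[(S1)] for any $z, z' \in R$ one has $z + \varepsilon z' \in K$ for all sufficiently small $\varepsilon > 0$;
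\item[(S2)] on every segment contained in $R$, the map $z \mapsto X_z$ is constant outside a finite set.
\end{itemize}
\end{definition}

A \textit{gap} of a closed set is a pair of distinct points of the set such that the open segment between them misses
the set. Every closed nonconvex set has a gap, since it contains two points whose midpoint lies outside it. If the set
is a finite union of rational polyhedra, these two points can be chosen rational by (LP), and then the gap around their
midpoint is rational too.

\begin{lemma} \label{lem:steady}
\begin{enumerate}
\item{Let $C$ be a closed cone such that for any $z, z' \in C$ one has $z + \varepsilon z' \in C$ for all sufficiently
small $\varepsilon > 0$. Then $C$ is convex. In particular, if $K = R$, then \textup{(S1)} is equivalent to the
convexity of $R$.}

\item{If $X$ is convex, then it is absorbing. If $X$ is absorbing, then $\varphi$ is steady.}
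\end{enumerate}
\end{lemma}

\begin{proof}
1. If $z, z'$ were a gap of $C$, then $(z + \varepsilon z') / (1 + \varepsilon)$ would lie outside $C$ for every
$\varepsilon > 0$, contrary to the assumption.

2. A closed convex set satisfies $X + R \subseteq X$ \cite[Thm.~8.3]{Rockafellar}, so it is absorbing. Now let $X$ be
absorbing and $z, z' \in R$. Since $X \subseteq X_z$, Lemma~\ref{lem:limit} gives
\begin{equation} \label{eq:absorb}
  \emptyset \ne X_{z'} \subseteq (X_z)_{z'} = X_{(z + \varepsilon z')/(1 + \varepsilon)}
\end{equation}
for small $\varepsilon > 0$. Thus $z + \varepsilon z' \in R \subseteq K$, which is (S1). On a segment contained in $R$,
the sign pattern is locally constant at all but finitely many points. If $z$ and $z'$ are two points of local constancy,
then \eqref{eq:absorb} reads $X_{z'} \subseteq X_z$. By symmetry $X_z = X_{z'}$, which is (S2).
\end{proof}

\section{Global error bounds for systems of constraints}

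A \textit{$\varphi$-system} is a system of the form
\begin{equation} \label{eq:system}
  A x \le b, \qquad \varphi(B_{\nu} x + c_{\nu}) \le 0, \quad \nu \in \{ 1, \ldots, m \},
\end{equation}
in any number of variables. Denote its solution set by $\Omega$, and let $Q = \{ x \mid Ax \le b \}$. Its
\textit{natural residual} $f(x)$ is the maximum of zero, the entries of $Ax - b$, and the numbers
$\varphi(B_{\nu} x + c_{\nu})$. We say that a consistent system has a global error bound if $f$ has one.

\begin{remark}
Systems with finitely many kinds of constraints $\varphi_1, \ldots, \varphi_r$ are included. Take
$\varphi(y_1, \ldots, y_r) = \max_l \varphi_l(y_l)$, and freeze all arguments but one at points of the corresponding
sets $S(\varphi_l)$. A piecewise affine equation $\Phi(y) = 0$ corresponds to $\varphi = \| \Phi(\cdot) \|$.
\end{remark}

Define the cones
\[
  C_K = \{ z \mid Az \le 0, \ B_{\nu} z \in K \ \forall \nu \}, \qquad
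  C_R = \{ z \mid Az \le 0, \ B_{\nu} z \in R \ \forall \nu \}.
\]
Then $C_K = S(f^{\infty})$, and by \eqref{eq:limitcalc}
\begin{equation} \label{eq:Omegaz}
  \Omega_z = \big\{ x \in Q_z \bigm| B_{\nu} x + c_{\nu} \in X_{B_{\nu} z} \ \forall \nu \big\}, \qquad
  0^+ \Omega \subseteq C_R \subseteq C_K.
\end{equation}
By Theorem~\ref{thm:criterion}, a consistent system has a global error bound if and only if
\begin{equation} \label{eq:test}
  C_K = 0^+ \Omega, \quad \text{that is,} \quad \Omega_z \ne \emptyset \quad \forall z \in C_K.
\end{equation}

\subsection{Constraints for which Hoffman's theorem holds}
\label{subsect:scope}

No rationality is assumed in this subsection.

\begin{theorem} \label{thm:scope}
Every consistent $\varphi$-system has a global error bound if and only if $\varphi$ has a global error bound and $X$ is
absorbing. Moreover, $X$ is absorbing if and only if $0^+ \Omega = C_R$ for every consistent $\varphi$-system.
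\end{theorem}

\begin{proof}
Let $X$ be absorbing, $x \in \Omega$ and $z \in C_R$. Then $x \in Q_z$ and
$B_{\nu} x + c_{\nu} \in X \subseteq X_{B_{\nu} z}$ for all $\nu$, so $x \in \Omega_z$. Hence $0^+ \Omega = C_R$. If in
addition $K = R$, then $C_R = C_K$ and \eqref{eq:test} holds.

If $X$ is not absorbing, choose $e \in R$ and $p \in X \setminus X_e$. Then $e \ne 0$. Consider the system
$x \in p + \R_+ e$, $\varphi(x) \le 0$. It is consistent, and its solution set is bounded by Lemma~\ref{lem:limit}. Thus
$e \in C_R \setminus 0^+ \Omega$, and there is no global error bound. Finally, the inequality $\varphi(x) \le 0$ is
itself a $\varphi$-system, so the condition on $\varphi$ is necessary.
\end{proof}

The proof also shows that $X$ is absorbing if and only if $0^+(X \cap Q) = 0^+ X \cap 0^+ Q$ for every polyhedron $Q$
that meets $X$.

\begin{example}
The following finite unions of polyhedra are absorbing.
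\begin{enumerate}
\item{Unions of polyhedra with a common recession cone, in particular bounded unions. Here $X + R \subseteq X$. These
sets appear in the representability theorem of Jeroslow and Lowe \cite{JeroslowLowe}.}

\item{All such subsets of the real line. This includes semicontinuous variables, $t \in \{ 0 \} \cup [1, +\infty)$, and
the scheduling constraint ``$t_1 + p_1 \le t_2$ or $t_2 + p_2 \le t_1$'' with fixed durations $p_1, p_2$, which involves
only $t_1 - t_2$.}

\item{Sets with bounded complement. This includes the requirement that translates of two given polytopes have disjoint
interiors.}
\end{enumerate}
In the last two cases $X_z$ is the whole space for every nonzero $z \in R$. Products of absorbing sets are absorbing. So
every consistent system composed of these constraints and linear inequalities has a global error bound, if each
violation is measured by the distance to the corresponding set.
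\end{example}

\subsection{The complexity of verifying a global error bound}
\label{subsect:verify}

For a fixed rational $\varphi$, let $\GEB(\varphi)$ be the following problem: given a $\varphi$-system with rational
data and a rational solution of it, decide whether the system has a global error bound. Since a solution is supplied,
the difficulty of finding one plays no role.

\begin{theorem} \label{thm:main}
Let $\varphi$ be rational. Exactly one of the following cases occurs.
\begin{enumerate}
\item{$X$ is absorbing and $K$ is convex. Then $\GEB(\varphi)$ is solvable in polynomial time.}

\item{$X$ is absorbing and $K$ is not convex. Then $\GEB(\varphi)$ is $\coNP$-complete.}

\item{$X$ is not absorbing, $\varphi$ is steady, and $K$ is convex. Then $\GEB(\varphi)$ is $\NP$-complete.}

\item{$X$ is not absorbing, $\varphi$ is steady, and $K$ is not convex. Then $\GEB(\varphi)$ is both $\NP$-hard and
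$\coNP$-hard, and it is solvable in polynomial time with an $\NP$ oracle.}

\item{$\varphi$ is not steady. Then $\GEB(\varphi)$ is $\Pi_2^p$-complete.}
\end{enumerate}
\end{theorem}

The proof rests on five lemmas. Condition \eqref{eq:test} has the form ``for every direction there is a point''. We
first show that, for steady functions, the point has to be found for only one direction.

Given a system \eqref{eq:system}, let $\Lambda$ consist of the linear forms defined by the rows of $A$ and the forms
$z \mapsto \langle v_{ij}, B_{\nu} z \rangle$. Call $z \in C_K$ \textit{generic} if every form in $\Lambda$ that
vanishes at $z$ vanishes on all of $C_K$.

\begin{lemma} \label{lem:generic}
Let $\varphi$ be steady. A consistent $\varphi$-system has a global error bound if and only if $C_K = C_R$ and
$\Omega_z \ne \emptyset$ for some generic $z \in C_K$.
\end{lemma}

\begin{proof}
By \eqref{eq:Omegaz} and \eqref{eq:test} the equality $C_K = C_R$ is necessary, so assume that it holds. For
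$z, z' \in C_K = C_R$, condition (S1) gives $z + \varepsilon z' \in C_K$ for small $\varepsilon > 0$. By
Lemma~\ref{lem:steady} the cone $C_K$ is convex, and therefore generic points are dense in it. Since $0^+ \Omega$ is
closed, it remains to prove that $\Omega_z = \Omega_{z'}$ for any generic $z$ and $z'$.

The rows of $A$ are nonpositive at $z$ and $z'$, and the same rows vanish at both points. Hence $Q_z = Q_{z'}$. Each
form in $\Lambda$ either vanishes on the segment $[z, z']$ or is nonzero at both of its ends. So for each $\nu$ the
limit set of $X$ is constant near either end of the segment $[B_{\nu} z, B_{\nu} z']$. This segment lies in $R$, because
$C_R$ is convex. By (S2) we get $X_{B_{\nu} z} = X_{B_{\nu} z'}$, and \eqref{eq:Omegaz} yields $\Omega_z = \Omega_{z'}$.
\end{proof}

\begin{lemma} \label{lem:upper}
In cases 1--5 of Theorem~\ref{thm:main}, the problem $\GEB(\varphi)$ belongs to $\mathrm{P}$, $\coNP$, $\NP$,
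$\mathrm{P}^{\NP}$ and $\Pi_2^p$, respectively.
\end{lemma}

\begin{proof}
The signs of the forms in $\Lambda$ at $z$ determine $\Omega_z$. They also determine whether $z$ lies in $C_K$, lies in
$C_R$, and is generic. By (LP), every sign vector that occurs is realised by a rational $z$ of polynomial size. By
Lemma~\ref{lem:limit} and (LP), a nonempty $\Omega_z$ contains a rational point of polynomial size. The relations
$z \in C_K$, $z \in C_R$ and $x \in \Omega_z$ can be tested in polynomial time. Consequently, \eqref{eq:test} is a
$\Pi_2^p$ condition and $C_K = C_R$ is a coNP condition.

If $K$ is convex, then it is a rational polyhedral cone, being generated by the generators of its finitely many
polyhedral parts. Thus $C_K$ is given by an explicit linear system. The complement of $R$ is the union of a fixed number
of sets of constant sign pattern. For each such set and each $\nu$, we can test by (LP) whether $B_{\nu} z$ lies in that
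set for some $z \in C_K$. So in this case the equality $C_K = C_R$ can be tested in polynomial time.

In cases 1 and 2 the equality $C_K = C_R$ is all that has to be tested, by Theorem~\ref{thm:scope}. In case 3 we test
it, find by (LP) the forms that vanish on $C_K$, and guess a generic $z$ together with a point of $\Omega_z$. This
procedure is correct by Lemma~\ref{lem:generic}. In case 4 each of these three steps can be carried out with an NP
oracle.
\end{proof}

For the lower bounds we construct small $\varphi$-systems that will be used as building blocks. They must have global
error bounds themselves, since otherwise they could spoil the error bound of a larger system for an irrelevant reason.

\begin{lemma} \label{lem:switch}
Suppose that $X$ is not absorbing. Then each of the sets $\{ 0, 1 \}$ and
\[
  F = \big\{ (y, w) \bigm| y \in \{ 0, 1 \}, \ w \ge 0, \ y w = 0 \big\}
\]
is the solution set of a $\varphi$-system with a global error bound. If $\varphi$ is rational, these systems can be
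chosen rational.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:steady} the set $X$ is not convex, so it has a gap $p^0, p^1$. The system
\[
  0 \le y \le 1, \qquad \varphi\big( p^0 + y (p^1 - p^0) \big) \le 0
\]
has the solution set $\{ 0, 1 \}$, and for it $C_K = \{ 0 \}$.

Choose $e \in R$ and $p \in X \setminus X_e$. Replace $p$ by the last point of $X$ on the ray $p + \R_+ e$, which exists
by Lemma~\ref{lem:limit}. Choose $q$ with $q + \R_+ e \subseteq X$, and add the constraints
\[
  w \ge 0, \qquad \varphi\big( q + y (p - q) + w e \big) \le 0.
\]
For $y = 0$ they allow every $w \ge 0$, and for $y = 1$ they allow only $w = 0$. So the solution set is $F$. The linear
constraints give $C_K \subseteq \{ 0 \} \times \R_+ = 0^+ F$, and \eqref{eq:test} holds.

Let $\varphi$ be rational. Only the sign pattern of $e$ matters for its choice, so $e$ can be taken rational. Then $p$
can be taken rational by Lemma~\ref{lem:limit} and (LP), and it stays rational when it is moved along the ray. For $q$
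take a rational point of a polyhedral part of $X$ whose recession cone contains $e$.
\end{proof}

The next lemma is the main step. It shows that, if $\varphi$ is not steady, a recession direction can prescribe either
value of a binary variable, while no recession direction excludes both values. Put $z^0 = (0, 1, 0)$ and
$z^1 = (0, 0, 1)$.

\begin{lemma} \label{lem:selector}
Let $\varphi$ be rational and not steady. Then there is a rational $\varphi$-system in the variables $(u, w_0, w_1)$ that
has a global error bound and whose solution set $Y \subseteq \{ 0, 1 \} \times \R^2$ has the following property: for
$\beta \in \{ 0, 1 \}$, the set $Y_{z^{\beta}}$ is nonempty and $u = \beta$ on it.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:steady} the set $X$ is not absorbing, so Lemma~\ref{lem:switch} is available. For vectors
$q^0, q^1, e^0, e^1$ to be chosen below, consider the constraints $u \in \{ 0, 1 \}$, $w_0 \ge 0$, $w_1 \ge 0$ and
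\begin{equation} \label{eq:selector}
\begin{split}
  \varphi\big( (1 - u) q^0 + u q^1 + w_0 e^0 + w_1 e^1 \big) &\le 0, \\
  \varphi\big( (1 - u) q^1 + u q^0 + w_0 e^1 + w_1 e^0 \big) &\le 0.
\end{split}
\end{equation}
They are invariant under the map $(u, w_0, w_1) \mapsto (1 - u, w_1, w_0)$. Every element of $C_K$ has the form
$(0, s, t)$ with $s, t \ge 0$.

\textbf{Case I.} Suppose that (S1) fails for a pair $e^0, e^1 \in R$. For small $\varepsilon > 0$ the sign pattern of
$e^0 + \varepsilon e^1$ is constant and is determined by the sign patterns of $e^0$ and $e^1$. So we may take the pair
rational and, after rescaling $e^1$, assume that
\[
  e^0 + \varepsilon e^1 \notin K \quad \forall \varepsilon \in (0, 1].
\]
Choose rational $q^{\beta}$ with $q^{\beta} + \R_+ e^{\beta} \subseteq X$, and add the constraints $(u, w_0) \in F$ and
$(1 - u, w_1) \in F$. The added constraints define the union of the two rays $\R_+ z^0$ and $(1, 0, 0) + \R_+ z^1$.
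Inequalities \eqref{eq:selector} hold on both rays, so $Y$ is exactly this union, and its limit sets are as required.

Let $(0, s, t) \in C_K$. Then $s e^0 + t e^1 \in K$, which excludes $0 < t \le s$. Also $s e^1 + t e^0 \in K$, which
excludes $0 < s \le t$. Hence $st = 0$, and $C_K \subseteq 0^+ Y$.

\textbf{Case II.} Suppose that (S2) fails on some segment in $R$. Split the segment into finitely many points and open
intervals of constant sign pattern. Some two adjacent intervals carry different limit sets. Choose $e^0$ in one of them
and $e^1$ in the other, symmetrically about their common end. Then
\begin{equation} \label{eq:patterns}
  s e^0 + t e^1 \text{ has the sign pattern of }
  \begin{cases}
    e^0, & \text{if } s > t \ge 0, \\
    e^1, & \text{if } t > s \ge 0.
  \end{cases}
\end{equation}
This property says that, for all $i, j$, the numbers $\langle v_{ij}, e^0 \rangle$ and $\langle v_{ij}, e^1 \rangle$
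either have the same sign or sum to zero. It thus depends only on the sign patterns of $e^0$, $e^1$ and $e^0 + e^1$, and
we may take $e^0, e^1$ rational. It also shows that $\langle v_{ij}, e^0 \rangle = 0$ implies
$\langle v_{ij}, e^1 \rangle = 0$. By Lemma~\ref{lem:limit}, therefore,
\begin{equation} \label{eq:invariance}
  X_{e^0} + \R e^0 + \R e^1 = X_{e^0}.
\end{equation}
The sets $X_{e^0}$ and $X_{e^1}$ are nonempty and different. Interchanging the indices if necessary, choose rational
points $q^0 \in X_{e^0}$ and $q^1 \in X_{e^1} \setminus X_{e^0}$. No further constraints are added.

Let $z = (0, s, t)$ with $s > t \ge 0$. By \eqref{eq:Omegaz} and \eqref{eq:patterns}, in the description of $Y_z$ the
inequalities \eqref{eq:selector} are replaced by
\begin{align*}
  (1 - u) q^0 + u q^1 + w_0 e^0 + w_1 e^1 &\in X_{e^0}, \\
  (1 - u) q^1 + u q^0 + w_0 e^1 + w_1 e^0 &\in X_{e^1}.
\end{align*}
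Thus $(0, 0, 0) \in Y_z$. By \eqref{eq:invariance} and the choice of $q^1$, the first inclusion fails whenever $u = 1$.
So $u = 0$ on $Y_z$. By symmetry, for $t > s \ge 0$ the set $Y_z$ is nonempty and $u = 1$ on it. In particular,
$Y \ne \emptyset$. The closed cone $0^+ Y$ contains all $(0, s, t)$ with $s, t \ge 0$ and $s \ne t$, and hence it
contains $C_K$.
\end{proof}

\begin{lemma} \label{lem:lower}
Let $\varphi$ be rational. The problem $\GEB(\varphi)$ is
\begin{enumerate}
\item{$\NP$-hard if $X$ is not absorbing;}
\item{$\coNP$-hard if $K$ is not convex and $K \ne R$;}
\item{$\Pi_2^p$-hard if $\varphi$ is not steady.}
\end{enumerate}
\end{lemma}

\begin{proof}
On binary variables, a clause is the linear inequality saying that the sum of its literals is at least $1$, where the
negation of $v_i$ is $1 - v_i$.

1. Let $\psi(v)$ be a CNF. Using Lemma~\ref{lem:switch}, impose $v_i \in \{ 0, 1 \}$ and $(y, w) \in F$. Impose also
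each clause of $\psi$ with the extra literal $y$. The point $v = 0$, $y = 1$, $w = 0$ is a solution. The cone $C_K$ is
the nonnegative $w$-axis. It lies in $0^+ \Omega$ if and only if there is a solution with $y = 0$, that is, if and only
if $\psi$ is satisfiable.

2. Choose rational $p \in X$ and $e \in K \setminus R$, and a rational gap $e^0, e^1$ of $K$. Given a CNF $\psi(v)$,
introduce nonnegative variables $t$, $w_i^0$, $w_i^1$ and the constraints
\[
  \varphi(p + t e) \le 0, \qquad w_i^0 + w_i^1 = t, \qquad \varphi(p + w_i^0 e^0 + w_i^1 e^1) \le 0.
\]
For each clause, require that the sum of $w_i^1$ over its positive literals and of $w_i^0$ over its negative literals be
at least $t$. The origin is a solution. Since $X_e = \emptyset$, the first constraint bounds $t$, so
$0^+ \Omega = \{ 0 \}$. The cone $C_K$ is defined by the linear constraints together with $w_i^0 w_i^1 = 0$. Its nonzero
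elements, scaled so that $t = 1$, are the satisfying assignments of $\psi$. So there is a global error bound if and only
if $\psi$ is unsatisfiable.

3. Consider a sentence $\forall u \, \exists v \, \psi(u, v)$ with $\psi$ in CNF. Adding a new universal variable as a
literal to every clause does not change its truth value. Hence we may assume that
\begin{equation} \label{eq:wlog}
  \psi(u, v) \text{ holds for } u = (1, \ldots, 1) \text{ and every } v.
\end{equation}
For each of the universal variables $u_1, \ldots, u_n$ take a copy of the system of Lemma~\ref{lem:selector}. Impose
$v_j \in \{ 0, 1 \}$ and the clauses of $\psi$. The set $Y$ contains a rational point with $u = 1$. Using it in every
copy and putting $v = 0$, we obtain a solution.

For this system $C_K = (0^+ Y)^n \times \{ 0 \}$, and the $u$- and $v$-components of all its elements vanish. For
$z = (z_1, \ldots, z_n, 0) \in C_K$, the set $\Omega_z$ consists of the points of
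$Y_{z_1} \times \cdots \times Y_{z_n}$ together with the binary vectors $v$ for which $\psi(u, v)$ holds.

If the sentence is true, choose any point in each of the nonempty sets $Y_{z_i}$, and then a suitable $v$. This shows
that \eqref{eq:test} holds. If the sentence fails for $u = (a_1, \ldots, a_n)$, take $z_i = z^{a_i}$. Then $u_i = a_i$ on
$Y_{z_i}$, so $\Omega_z = \emptyset$ and \eqref{eq:test} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the second part of Lemma~\ref{lem:steady}, the five cases are exhaustive and mutually exclusive. The upper bounds are
given by Lemma~\ref{lem:upper}. In cases 2 and 4 the function $\varphi$ is steady and $K$ is not convex, so $K \ne R$ by
the first part of Lemma~\ref{lem:steady}. All lower bounds now follow from Lemma~\ref{lem:lower}.
\end{proof}

\begin{corollary} \label{cor:trichotomy}
Let $\varphi$ be rational and have a global error bound. If $X$ is absorbing, the answer to $\GEB(\varphi)$ is always
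positive. If $X$ is not absorbing, but $R$ is convex and \textup{(S2)} holds, the problem is $\NP$-complete. Otherwise
it is $\Pi_2^p$-complete. In particular, for a rational positively homogeneous $\varphi$ the problem is trivial if $X$
is convex, and $\Pi_2^p$-complete if it is not.
\end{corollary}

\begin{proof}
Here $K = R$, so it suffices to combine Lemma~\ref{lem:steady} with Theorems~\ref{thm:scope} and \ref{thm:main}. For
positively homogeneous $\varphi$ one has $K = X = R$.
\end{proof}

\begin{example}
All five cases occur.
\begin{enumerate}
\item{The binary constraint $\varphi_1(y) = \min\{ |y|, |y - 1| \}$ belongs to case 1.}

\item{For $\varphi_2(a, b) = \min\{ |a| + |b|, 1 + |a|, 1 + |b| \}$ one has $X = \{ 0 \}$, while $K$ is the union of the
two axes. This is case 2.}

\item{The function $\varphi_3(y, w) = \min\{ |y|, |y - 1| + |w| \}$ says that $y$ is binary and that $y = 1$ implies
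$w = 0$. Here $K = R = \{ 0 \} \times \R$, and $X_z = \{ 0 \} \times \R$ for all nonzero $z \in R$. This is case 3.}

\item{The function $\max\{ \varphi_2(a, b), \varphi_3(y, w) \}$ belongs to case 4.}

\item{The function $\min\{ |y|, |y - 1| + [w]_+ \}$ says that $y$ is binary and that $y = 1$ implies $w \le 0$. It has
the same cones $K$ and $R$ as $\varphi_3$, but $X_{(0, 1)} \ne X_{(0, -1)}$. So (S2) fails, and this is case 5.}
\end{enumerate}
By Corollary~\ref{cor:trichotomy}, complementarity $|\min\{ a, b \}|$, switching $\min\{ |a|, |b| \}$ and disjunction
$\min\{ a, b \}$ also belong to case 5.
\end{example}

\subsection{The size of residuals with a global error bound}
\label{subsect:residuals}

Every nonempty finite union of polyhedra has a piecewise affine residual with a global error bound, namely its distance
function. We ask whether it has a small one, and consider two ways of building residuals.

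The \textit{violations} of a system \eqref{eq:system} are the functions $[\pm \ell]_+$, where $\ell(x)$ is an entry of
$Ax - b$ or one of the functions $a_{ij} + \langle v_{ij}, B_{\nu} x + c_{\nu} \rangle$. A \textit{monotone residual} of
size $N$ is a function computed from the violations by a monotone real circuit with $N$ gates. Sums, products, positive
powers, minima and maxima of nonnegative quantities are all allowed.

A \textit{min-max circuit} of size $N$ is a sequence of $N$ functions, each of which is an arbitrary affine function, or
the minimum or maximum of two earlier ones. It computes its last member. For a nonempty finite union of polyhedra
$\Omega$, let $E(\Omega)$ be the least size of a min-max circuit computing a function $g$ that satisfies
$S(g) = \Omega$ and has a global error bound.

In both models the circuit, its real coefficients and the error bound constant may depend on the system in an arbitrary
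way.

\begin{theorem} \label{thm:dichotomy}
In the following statements the implied constants depend only on $\varphi$.
\begin{enumerate}
\item{Let $X$ be absorbing. For every consistent $\varphi$-system with $N \ge 1$ constraints there is a function $r$
such that $\tau \dist(\cdot, \Omega) \le r \le L \dist(\cdot, \Omega)$ for some $\tau, L > 0$, and $r$ has size $O(N)$
both as a monotone residual and as a min-max circuit.}

\item{Let $X$ be not absorbing. There is $c > 0$ such that for all large $n$ some consistent $\varphi$-system with
$O(n^2)$ variables and constraints has the following property. If a monotone residual $r$ satisfies
\begin{equation} \label{eq:weak}
  r(x) \le \omega\big( \dist(x, \Omega) \big), \qquad
  \dist(x, \Omega) \le (1 + \| x \|)^{\gamma} \, \omega\big( r(x) \big) \qquad \forall x
\end{equation}
for some $\gamma \in [0, 1)$ and some nondecreasing $\omega \colon \R \to \R_+$, then its size is at least
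$2^{c (n / \log n)^{1/3}}$.}

\item{Let $X$ be not absorbing and $\varphi$ be rational. Then $E(\Omega)$ is bounded by a polynomial in the bit size of
the system, over all consistent rational $\varphi$-systems, if and only if $\NP \subseteq \Ppoly$.}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:weak} covers all two-sided Lipschitzian and H\"olderian bounds. The restriction $\gamma < 1$ is
sharp. Indeed, the natural residual is a monotone residual of linear size, and by Robinson's theorem it always satisfies
\eqref{eq:weak} with $\gamma = 1$ and $\omega(t) = L [t]_+$ for some $L$.

We first estimate $E(\Omega)$ for an arbitrary finite union of polyhedra. A \textit{description} of a set $Y$ is a
finite sequence of sets ending with $Y$, in which each member is $\{ \ell \le 0 \}$ for an affine (possibly constant)
function $\ell$, or the complement of an earlier member, or the union or intersection of two earlier members. Let $D(Y)$
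be the least length of a description of $Y$. This quantity measures only the difficulty of testing membership in $Y$.

\begin{theorem} \label{thm:size}
There is an absolute constant $c_0$ such that every nonempty finite union of polyhedra $\Omega$, in any dimension,
satisfies
\[
  \max\{ D(\Omega), D(0^+ \Omega) \} \le E(\Omega) \le c_0 \big( D(\Omega) + D(0^+ \Omega) \big)^2.
\]
\end{theorem}

The obstacle to the upper bound is that complements have no continuous counterpart. We remove them by covering the space
with regions on which they can be simulated, in the spirit of Berkowitz's treatment of slice functions
\cite{Berkowitz}.

\begin{lemma} \label{lem:negation}
Let a nonempty closed cone $C$ have a description of length $N$ that uses only linear functions $\ell$. Then $C = S(g)$,
where $g$ is computed by a min-max circuit of size $O(N^2)$ whose affine members are linear.
\end{lemma}

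\begin{proof}
Let $\mathcal{L}$ consist of the forms in the description and their negatives. Membership in $C$ depends only on the
signs of these forms. We claim that
\begin{equation} \label{eq:refine}
  \text{if } x \in C \text{ and } \ell(x) > 0 \text{ for all } \ell \in \mathcal{L} \text{ with } \ell(y) > 0,
  \text{ then } y \in C.
\end{equation}
Indeed, for every $\varepsilon > 0$ the forms have the same signs at $y + \varepsilon x$ as at $x$, and $C$ is closed.

There is $H \ge 1$ with the following property: for any $\mathcal{L}' \subseteq \mathcal{L}$ and any $x$, the orthogonal
projection $y$ of $x$ onto the common kernel of $\mathcal{L}'$ satisfies
\[
  \max_{\ell \in \mathcal{L}} |\ell(x - y)| \le H \max_{\ell \in \mathcal{L}'} |\ell(x)|.
\]
Here an empty maximum is zero. Such $H$ exists because $\max_{\ell \in \mathcal{L}'} |\ell|$ is a norm on the orthogonal
complement of that kernel. Put $\delta = 1/(2H)$.

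For $u \in \mathcal{L}$, call a point $x$ \textit{$u$-separated} if the function
\[
  \sigma_u = \min\Big\{ u, \ \min_{\ell \in \mathcal{L}} \max\big\{ |\ell| - u/2, \ \delta u - |\ell| \big\} \Big\}
\]
is positive at $x$. This function has a min-max circuit of size $O(N)$, since $|\ell| - u/2$ is a maximum, and
$\delta u - |\ell|$ a minimum, of two linear forms. For a $u$-separated $x$, let $y = y(x, u)$ be the projection that
corresponds to $\mathcal{L}' = \{ \ell \mid |\ell(x)| < \delta u(x) \}$. The forms in $\mathcal{L}'$ vanish at $y$. Each
of the other forms exceeds $u(x)/2$ in absolute value at $x$ and changes by at most $u(x)/2$, so it keeps its sign.
Hence
\begin{equation} \label{eq:literals}
  \ell(y) > 0 \iff \ell(x) - u(x)/2 > 0, \qquad \ell(y) \le 0 \iff \delta u(x) - \ell(x) > 0.
\end{equation}

By De Morgan's laws, the complement of $C$ can be obtained from the sets $\{ \ell > 0 \}$ and $\{ \ell \le 0 \}$ by at
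most $2N$ unions and intersections. Replace these sets by the functions $\ell - u/2$ and $\delta u - \ell$, unions by
maxima, and intersections by minima. We obtain a function $h_u$ with a circuit of size $O(N)$. By \eqref{eq:literals},
for $u$-separated $x$ one has $h_u(x) > 0$ if and only if $y(x, u) \notin C$. Define
\[
  g = \max_{u \in \mathcal{L}} \min\{ \sigma_u, h_u \}.
\]
If $g(x) > 0$, then $x$ is $u$-separated and $y(x, u) \notin C$ for some $u$. By \eqref{eq:refine} and
\eqref{eq:literals}, $x \notin C$. Conversely, let $x \notin C$. Since $0 \in C$, some form is positive at $x$. Let $u$
be a form with the least positive value at $x$. Then $x$ is $u$-separated, and $\mathcal{L}'$ consists of the forms
vanishing at $x$. Thus $y(x, u) = x$ and $g(x) > 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $g$ be computed by an optimal circuit. The sublevel sets of its members form a description of $\Omega$. After the
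constant terms are deleted, they form a description of $S(g^{\infty})$, which equals $0^+ \Omega$ by
Theorem~\ref{thm:criterion}. This proves the first inequality.

For the second one, consider the cone
\[
  C = \{ (x, t) \mid t > 0, \ x/t \in \Omega \} \cup \big( 0^+ \Omega \times \{ 0 \} \big).
\]
If $\Omega$ is the union of nonempty polyhedra $\{ x \mid A_l x \le b_l \}$, then $C$ is the union of the cones
$\{ (x, t) \mid A_l x \le t b_l, \ t \ge 0 \}$. So $C$ is closed.

A point $z$ lies in $0^+ \Omega$ if and only if $\lambda z$ does for all large $\lambda$. Therefore, in a description of
$0^+ \Omega$, each set $\{ \ell \le 0 \}$ can be replaced by $\{ \ell^{\infty} \le 0 \}$ if $\ell(0) \le 0$, and by
$\{ \ell^{\infty} < 0 \}$ otherwise. In a description of $\Omega$, replace each $\ell(x)$ by
$\ell^{\infty}(x) + t \ell(0)$. Combining the two with the conditions $t = 0$ and $t > 0$, we obtain a description of
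$C$ by linear forms, of length at most $D(\Omega) + 2 D(0^+ \Omega) + 7$.

Let $\widehat{g}$ be the function given by Lemma~\ref{lem:negation}, and put $g(x) = \widehat{g}(x, 1)$. Then
$S(g) = \Omega$. Moreover, $g^{\infty}(z) = \widehat{g}(z, 0)$, so $S(g^{\infty}) = 0^+ \Omega$. By
Theorem~\ref{thm:criterion} the function $g$ has a global error bound.
\end{proof}

We turn to the lower bounds. Let $2 \le \kappa \le n$, and let $\mathcal{P}$ be the set of two-element subsets of
$\{ 1, \ldots, n \}$. Denote by $W$ the closed cone of all $w \in \R_+^{\mathcal{P}}$ for which the graph
$\{ \alpha \in \mathcal{P} \mid w_{\alpha} = 0 \}$ contains a $\kappa$-clique. We say that a consistent $\varphi$-system
in variables $(\xi, w)$ \textit{encodes $\kappa$-cliques} if each of its constraints involves at most one $w_{\alpha}$,
and for some $\Delta$
\begin{equation} \label{eq:encode}
  \big| \dist((0, w), \Omega) - \dist(w, W) \big| \le \Delta \quad \forall w \in \R^{\mathcal{P}}.
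\end{equation}

\begin{lemma} \label{lem:clique}
Let a system encode $\kappa$-cliques. If it has a monotone residual of size $N$ satisfying \eqref{eq:weak}, then
$\kappa$-cliques in $n$-vertex graphs are detected by a monotone real circuit with at most $3N + 2$ gates. In any case,
they are detected by a Boolean circuit of size $O(n^2 E(\Omega))$.
\end{lemma}

\begin{proof}
At the points $(0, w)$, each violation has the form $[a + b w_{\alpha}]_+$. Choose $\mu > 0$ so large that all
violations with $b < 0$ vanish for $w_{\alpha} \ge \mu$. Then every violation is nondecreasing in $w_{\alpha}$ on
$[\mu, +\infty)$. For $\lambda > \mu$ and a graph $G \subseteq \mathcal{P}$, let $x(G) = (0, w)$, where
$w_{\alpha} = \mu$ for $\alpha \in G$ and $w_{\alpha} = \lambda$ for $\alpha \notin G$.

If $G$ has a $\kappa$-clique, then $\dist(w, W) \le \mu$, so $r(x(G)) \le \theta := \omega(\mu + \Delta)$. If it has
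none, then every point of $W$ has a zero coordinate outside $G$, and $\dist(w, W) \ge \lambda$. In this case
\eqref{eq:weak} gives
\[
  \omega\big( r(x(G)) \big) \ge \frac{\lambda - \Delta}{(1 + \lambda)^{\gamma}} > \omega(\theta)
\]
once $\lambda$ is large enough, and hence $r(x(G)) > \theta$. Fix such a $\lambda$.

The negative of each violation at $x(G)$ is a nondecreasing function of one edge indicator, and at most $2N + 1$
violations are used. Replace each gate $\chi(s, t)$ of the residual by $-\chi(-s, -t)$, which is again monotone, and do
the same with unary gates. The resulting monotone real circuit computes $-r(x(G))$. One more gate compares this number
with $-\theta$. This proves the first statement.

By \eqref{eq:coarse}, \eqref{eq:encode} and homogeneity, $(0, w) \in 0^+ \Omega$ if and only if $w \in W$. By
Theorem~\ref{thm:size} the cone $0^+ \Omega$ has a description of length at most $E(\Omega)$. Identify $\mathcal{P}$
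with $\{ 1, \ldots, \binom{n}{2} \}$, and put $w_{\alpha} = 0$ for $\alpha \in G$ and $w_{\alpha} = \lambda^{\alpha}$ for
$\alpha \notin G$. Then $w \in W$ if and only if $G$ has a $\kappa$-clique. An affine function from the description
takes the value $b_0 + \sum_{\alpha \notin G} b_{\alpha} \lambda^{\alpha}$ at $(0, w)$. For large $\lambda$, its sign is
that of the last nonzero $b_{\alpha}$ with $\alpha \notin G$, or that of $b_0$ if there is none. This sign is computed
from $G$ by a Boolean circuit of size $O(n^2)$, and the second statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
1. In the representation of $\varphi$, delete every index $i$ for which the polyhedron
$\{ y \mid a_{ij} + \langle v_{ij}, y \rangle \le 0 \ \forall j \in J(i) \}$ is empty, as is done in \cite{Dolgopolik}.
The resulting function $\varphi_0$ satisfies $S(\varphi_0) = X$ and $S(\varphi_0^{\infty}) = R$. Let $r$ be the natural
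residual of the system with $\varphi_0$ in place of $\varphi$. It has a global error bound by Theorem~\ref{thm:scope}.
It is Lipschitz continuous and vanishes on $\Omega$, and it is formed from the violations by $O(N)$ minima and maxima.

2. Using Lemma~\ref{lem:switch}, impose the constraints
\[
  v_i \in \{ 0, 1 \}, \qquad \sum_{i = 1}^n v_i = \kappa, \qquad
  (y_{\alpha}, w_{\alpha}) \in F, \qquad y_{\alpha} \ge v_i + v_j - 1
\]
for all $i$ and all $\alpha = \{ i, j \} \in \mathcal{P}$. The projection of the solution set onto the $w$-space is $W$,
and the remaining variables $\xi = (v, y)$ lie in $[0, 1]$. So this system encodes $\kappa$-cliques with $\Delta = 1$.
It remains to apply Lemma~\ref{lem:clique} and Theorem~\ref{thm:Pudlak}, and to decrease $c$.

3. For rational $\varphi$ the system just constructed has bit size polynomial in $n$. If $E(\Omega)$ is polynomially
bounded, then by Lemma~\ref{lem:clique} the NP-complete clique problem has circuits of polynomial size, and
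$\NP \subseteq \Ppoly$.

Conversely, assume this inclusion. For every system, $D(\Omega)$ is at most linear in the number of constraints. Whether
$z \in 0^+ \Omega$ depends only on the signs of the forms in $\Lambda$ at $z$. Consider the pairs formed by a rational
system and a sign vector that is realised by some $z \in 0^+ \Omega$. By the first paragraph of the proof of
Lemma~\ref{lem:upper}, the set of these pairs is in NP, so it has Boolean circuits of polynomial size. Fix the input
bits that encode the system. Replace the remaining input bits by the half-spaces $\{ \pm \ell \le 0 \}$,
$\ell \in \Lambda$, and the gates by the corresponding set operations. We obtain a description of $0^+ \Omega$ of
polynomial length, and Theorem~\ref{thm:size} completes the proof.
\end{proof}

\section{Complementarity problems and representations of piecewise affine functions}
\label{sect:LCP}

The LCP with data $M \in \R^{d \times d}$ and $q \in \R^d$ asks for $x$ such that $x \ge 0$, $Mx + q \ge 0$ and
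$\langle x, Mx + q \rangle = 0$. It is the $\varphi$-system $\varphi(x_i, (Mx + q)_i) \le 0$, $i \in \{ 1, \ldots, d \}$,
for
\[
  \varphi(a, b) = |\min\{ a, b \}| = \min\big\{ \max\{ a, -a, -b \}, \max\{ b, -a, -b \} \big\}.
\]
Its natural residual is $\| \min\{ x, Mx + q \} \|$, and its violations are $[\pm x_i]_+$ and $[\pm (Mx + q)_i]_+$. An
LCP has exactly one constraint per variable and no side constraints, so the lower bounds need a separate argument. They
hold already for strictly triangular matrices, which belong to the class $P_0$.

\begin{theorem} \label{thm:LCP}
Given a rational LCP and a rational solution of it, it is $\Pi_2^p$-complete to decide whether the natural residual has
a global error bound. This remains true if $M$ is strictly lower triangular and all entries of $M$ and $q$ lie in
$\{ 0, \pm 1 \}$. Moreover, statements 2 and 3 of Theorem~\ref{thm:dichotomy} remain true when only LCPs with strictly
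lower triangular matrices are considered.
\end{theorem}

\begin{proof}
The upper bounds are special cases of Theorems~\ref{thm:main} and \ref{thm:dichotomy}. Call $(Mx + q)_i$ the
\textit{row} of the variable $x_i$. Take a sentence $\forall u \, \exists v \, \psi(u, v)$ that satisfies
\eqref{eq:wlog} and in which no clause repeats a literal. Introduce variables in the following order:
\begin{enumerate}
\item{for each Boolean variable $y$ of $\psi$, a variable $y$ with row $0$ and a variable $\overline{y}$ with row $y$;}

\item{for each universal variable $u_i$, a variable $w_i^0$ with row $u_i$ and a variable $w_i^1$ with row
$\overline{u}_i + w_i^0$;}

\item{for each clause, a variable $s$ with row $0$;}

\item{two auxiliary variables with rows $h$ and $-h$ for each of the following functions $h$: the function
$y + \overline{y} - 1$ for each Boolean variable, and the sum of the literals minus $s + 1$ for each clause. Here the
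negation of $y$ is represented by $\overline{y}$.}
\end{enumerate}
Every row involves only earlier variables, and all coefficients lie in $\{ 0, \pm 1 \}$.

The last group of rows imposes the equations $h = 0$ and leaves the auxiliary variables free in $\R_+$. For a binary
vector $a$, let $C_a$ be the cone in which the variables $w_i^{a_i}$ and the auxiliary variables are nonnegative, and
all other variables vanish. The solution set $\Omega$ is a union of translates of the cones $C_a$, one for each
satisfying assignment $(a, v)$ of $\psi$. In particular, \eqref{eq:wlog} provides a solution.

The cone $C_K$ is the solution set of the LCP with $q = 0$. For that problem the equations force
$y = \overline{y} = s = 0$, and the rows of the second group give $w_i^0 w_i^1 = 0$. Hence $C_K$ is the union of all the
cones $C_a$. A point of $C_a$ at which all $w_i^{a_i}$ are positive belongs to no other of these cones. So
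$C_K = 0^+ \Omega$ if and only if the sentence is true.

For the last assertion, use the same construction for the Boolean variables $v_i$, $y_{\alpha}$ and the clauses
$y_{\alpha} \vee \neg v_i \vee \neg v_j$, $\alpha = \{ i, j \} \in \mathcal{P}$. Replace the second group by variables
$w_{\alpha}$ with rows $y_{\alpha}$, and add $h = \sum_i v_i - \kappa$ to the last group. The projection of the solution
set onto the $w$-space is $W$. Every $w \in W$ extends to a solution whose other entries lie in $[0, 2]$, and no row
involves $w$. Thus this LCP, which has $O(n^2)$ variables, encodes $\kappa$-cliques, and Lemma~\ref{lem:clique} applies
as before.
\end{proof}

We finish with the setting of \cite{Dolgopolik}, in which a single function is given by one of its Gorokhovik--Zorko
representations. The three representations describe the same class of functions, but they lead to three successive
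levels of the polynomial hierarchy.

\begin{theorem} \label{thm:representations}
Given a rational representation of a piecewise affine function $f$ and a rational point of $S(f)$, the problem of
deciding whether $f$ has a global error bound is solvable in polynomial time for DC representations, $\coNP$-complete
for min-max representations, and $\Pi_2^p$-complete for max-min representations.
\end{theorem}

\begin{proof}
\textbf{Min-max representations.} Let $f = \min_{i \in I} f_i$, where the $f_i$ are maxima of affine functions. By (LP)
the set $I_0 = \{ i \mid S(f_i) \ne \emptyset \}$ can be computed in polynomial time. One has
\[
  S(f^{\infty}) = \bigcup_{i \in I} S(f_i^{\infty}), \qquad 0^+ S(f) = \bigcup_{i \in I_0} S(f_i^{\infty}).
\]
If these sets differ, then by (LP) their difference contains a rational point of polynomial size. So the problem is in
coNP.

Given a nonempty formula in disjunctive normal form, replace each positive literal by $-x_i$, each negative literal by
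$x_i$, conjunctions by maxima, and the disjunction by a minimum. Call the result $g$, and put $f = \min\{ 1, g \}$. Then
$S(f) = S(g)$ is a cone containing the origin, while $S(f^{\infty})$ is the whole space. Hence $f$ has a global error
bound if and only if $g \le 0$ everywhere, that is, if and only if the formula is a tautology. The latter problem is
coNP-complete.

\textbf{DC representations.} Let
$f(x) = \max_{j \in J} (a_j + \langle p_j, x \rangle) + \min_{i \in I} (b_i + \langle q_i, x \rangle)$. This is a
min-max representation with slopes $p_j + q_i$, so $I_0$ can be computed as above. A vector $z$ lies outside $0^+ S(f)$
if and only if $\max_{j \in J} \langle p_j, z \rangle + \min_{l \in I_0} \langle q_l, z \rangle > 0$. Therefore $f$ has
a global error bound if and only if, for every pair $(i, j) \in I \times J$, the linear system
\[
  \langle p_{j'} + q_i, z \rangle \le 0 \quad \forall j' \in J, \qquad
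  \langle p_j + q_l, z \rangle > 0 \quad \forall l \in I_0
\]
is inconsistent. By (LP) this can be checked in polynomial time.

\textbf{Max-min representations.} The relation $x \in S(f)_z$ is decided in polynomial time by the eventual signs of the
given affine functions on the ray $x + \R_+ z$. Membership in $\Pi_2^p$ thus follows as in Lemma~\ref{lem:upper}.
Hardness follows from Theorem~\ref{thm:LCP}, because the identity
$|\min\{ a, b \}| = \max\{ -a, -b, \min\{ a, b \} \}$ gives a max-min representation of the natural residual with $4d$
affine functions.
\end{proof}

\end{document}
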